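# The Price of Discrimination-Free Relabeling Without the Sensitive Attribute

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a feature vector with finite second moment, and let $B$ be a sensitive attribute with $k+1$ values. Their joint distribution is given. We want to replace $X$ by a nearby vector that is exactly independent of $B$, using a randomized rule that never sees $B$. Every classifier built on the new vector then has zero discrimination. For every distribution of $X$, we determine the mean squared error that the worst attribute forces, up to a factor $O(\log(k+1))$. It is the largest variance of a 1-Lipschitz map from the feature space to $\mathbb R^k$. For Boolean attributes the two quantities are equal. For general $k$ the logarithmic factor cannot be improved. Under a Poincaré inequality with constant $C_P$, the error is therefore $O(C_P\,k\log(k+1))$, whatever the number of features and however $B$ depends on them. For $d$ independent categorical features, it suffices to change $\sqrt{2kd\ln 2}$ of them on average.

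## 1 Introduction

Kamiran, Calders and Pechenizkiy [1] asked how much accuracy a decision tree must give up if it may neither discriminate with respect to an attribute $B$ nor use $B$ at prediction time. They tried two methods. One favors splits that carry little information about $B$. The other changes the labels of the leaves afterwards.

The first method did little in their experiments, but it has the stronger aim. If all cells of a partition have the same group composition, then *every* labeling of the cells is free of discrimination. The following example shows why this matters.

*A credit bureau supplies applicant records to many lenders. It knows from a survey how the records depend on ethnicity, but it may not ask new applicants for their ethnicity. It does not know which models the lenders will train. It wants to alter the records as little as possible, so that every such model accepts all groups at the same rate.*

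**Problem statement.** A record $X\in\mathbb R^d$ is to be replaced by a vector $Z$ that is generated from $X$ alone and is independent of $B$. The loss is $\mathbb E|X-Z|^2$. We write $\mathrm{price}_k(X)$ for the least achievable loss when $B$ is the worst attribute with at most $k+1$ values.

**Proposed solution.** We relabel the leaves of a fine tree with vectors, using a linear program, and we bound the value of this program. The bound is in terms of

$$\mathrm{spread}_k(X):=\sup\big\{\mathbb E|G(X)-\mathbb EG(X)|^2 \;:\; G:\mathbb R^d\to\mathbb R^k\text{ is 1-Lipschitz}\big\}.$$

If only linear maps were allowed, this would be the variance of the first $k$ principal components. Our main result is that, for an absolute constant $C$ and every $X$ with finite second moment,

$$\mathrm{spread}_k(X)\ \le\ \mathrm{price}_k(X)\ \le\ C\ln(k+1)\,\mathrm{spread}_k(X).\tag{1}$$

**List of Contributions:**

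1. *A characterization for all distributions.* We prove (1) without any assumption of convexity, smoothness or independence (Theorems 1 and 4).
2. *Optimality.* The logarithm in (1) is necessary (Theorem 2). For a Boolean attribute, the setting of [1], price and spread are equal (Theorem 3).
3. *Dimension-free loss.* Under a Poincaré inequality, the bound does not depend on $d$. A single representation then serves many classification tasks with small average loss in accuracy (Corollaries 2 and 3).
4. *Categorical data.* For $d$ independent features, $\sqrt{2kd\ln2}$ changes per record suffice on average. This order is optimal for $k\le d$ (Theorem 5).

All statements concern a given joint distribution, which may be the empirical one. We make no claim about generalization from a sample.

**Outline.** Section 2 motivates the problem and Section 3 discusses related work. Section 4 gives the definitions and lower bounds. Section 5 proves the upper bounds, Section 6 applies them, and Section 7 concludes.

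## 2 Motivation

Deleting the features that are correlated with $B$ can destroy the whole record. If $B$ is the majority of an odd number of fair bits, every bit must be deleted before the remainder is independent of $B$.

Removing correlations is cheap. It is enough to project away the at most $k$ directions in which the group means differ, and this costs at most the variance of the first $k$ principal components. However, a decision tree can still exploit nonlinear dependence on $B$.

Exact independence imposes $k$ equations for *every* value of $Z$, and the dependence of $B$ on $X$ may be an arbitrary function of all the features. One might therefore expect the worst-case loss to be comparable to the total variance of $X$. Inequality (1) shows that, up to a logarithm, full independence obeys the same law as the removal of correlations, with Lipschitz maps in place of linear ones.

## 3 Related Work

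When $B$ is available at prediction time, optimal fair regression is a Wasserstein barycenter problem [2]. Without $B$, Divol and Gaucher [3] characterize the optimal predictor for two groups and a scalar output. They leave more groups to future work.

For vector outputs, LEACE [4] gives the optimal affine map that removes linear dependence. Basu Roy Chowdhury et al. [5] study exact erasure for groups with disjoint finite supports, with mutual information as the utility. The cost of nonlinear erasure has also been studied experimentally [6]. In information theory our constraint is called perfect privacy, and linear programming formulations are standard there [7, 8]. Our contribution is the bound on the value of the program.

The closest mathematical work is on localization, which decomposes a measure into thin pieces while preserving given integrals. Repeated bisection by hyperplanes gives convex pieces of dimension about $k$ [9, 10]. For the standard Gaussian this yields a loss of $k$ with no logarithm, but the argument depends on convexity.

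Klartag's needle decomposition [11] handles one constraint using a guiding Lipschitz function. For distributions with a suitable density it yields the upper bound of Theorem 3, which we regard as a version of that result. Klartag conjectured an analogous decomposition for several constraints, guided by a 1-Lipschitz map to $\mathbb R^k$. It would have given a loss of at most $\mathrm{spread}_k$. Ciosmak [12] disproved the conjecture. Theorems 2 and 4 show that this quantitative consequence survives up to a factor of order $\log k$, and no better. We know of no earlier bound of this kind for general distributions. The quantity $\mathrm{spread}_1$ is the spread constant of Alon, Boppana and Spencer [13].

Several ideas in the proofs come from elsewhere. The duality between Lipschitz extension and reversible Markov chains is due to Ball [14]. The estimate in Lemma 3 is of the same kind as Gao's union bound for sequential projections [15]. The normalization in Lemma 4 is the Forster transform [16, 17]. The example in Theorem 2 adapts a construction of Andoni, Naor and Neiman [18].

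## 4 Problem Statement

### 4.1 Non-discriminatory Representations

Throughout, $|\cdot|$ is the Euclidean norm and $k\ge1$. The vector $X\in\mathbb R^d$ has law $\mu$ and satisfies $\mathbb E|X|^2<\infty$. The attribute $B$ takes values in $\{0,\dots,k\}$. For a vector-valued function $g$ we write $\mathbb Eg=\mathbb Eg(X)$ and $\operatorname{Var}g=\mathbb E|g(X)-\mathbb Eg|^2$.

A *blind representation* is a random vector $Z$ with finitely many values in $\mathbb R^d$, drawn with probabilities $q(X,z)$ using fresh randomness. It is *non-discriminatory* if it is independent of $B$. Define $f:\mathbb R^d\to\mathbb R^k$ by

$$f_b(x)=P(B=b\mid X=x)-P(B=b),\qquad b=1,\dots,k.$$

Then $\mathbb Ef=0$, and $Z$ is non-discriminatory if and only if

$$\mathbb E[q(X,z)f(X)]=0\quad\text{for every }z.\tag{2}$$

**Example 1.** Let $X$ be uniform on $\{0,1\}^2$, and let $B=1$ exactly when $X=(1,1)$. Both features are correlated with $B$, and replacing both by their means costs $1/2$. Instead, give each of the other three points its own cell, and send $(1,1)$ to one of the three cells at random. Every cell has $B=1$ with probability $1/4$. Releasing the cell mean costs only $1/4$.

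### 4.2 The Price of Non-discrimination

**Problem 1.** Given the joint law of $(X,B)$, find a non-discriminatory blind representation with small loss $\mathbb E|X-Z|^2$.

Let $\mathrm{loss}(X,B)$ be the infimum of this loss. Let $\mathrm{price}_k(X)$ be the supremum of $\mathrm{loss}(X,B)$ over all conditional distributions of $B$ given $X$. Restricting $Z$ to finitely many values does not change the infimum, since rounding $Z$ preserves independence.

We use the following elementary facts:

$$\mathrm{spread}_k\le\mathrm{spread}_{k+1}\le2\,\mathrm{spread}_k,\qquad \mathrm{spread}_k\le k\,\mathrm{spread}_1,\tag{3}$$

$$\sqrt{\mathrm{spread}_k(X')}\le\sqrt{\mathrm{spread}_k(X)}+\sqrt{\mathbb E|X-X'|^2}.\tag{4}$$

The inequalities in (3) follow, in order, by adding a zero coordinate, by dropping the coordinate of least variance, and by summing over coordinates. Inequality (4) is the triangle inequality for standard deviations.

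### 4.3 Accuracy–Discrimination Trade-Off

We first show what loss is unavoidable.

**Theorem 1.** *For every $X$ with finite second moment, $\mathrm{price}_k(X)\ge\mathrm{spread}_k(X)$.*

*Proof.* Let $G:\mathbb R^d\to\mathbb R^k$ be 1-Lipschitz. Projecting its values onto a large ball changes its variance arbitrarily little. We may therefore assume that $G$ is bounded and, after a translation, that $\mathbb EG=0$. For small $\varepsilon>0$ put

$$P(B=b\mid X=x)=\tfrac1{k+1}+\varepsilon G_b(x),\qquad b=1,\dots,k,$$

and give the remaining probability to $B=0$. Condition (2) now says that $\mathbb E[G(X)\mid Z]=0$. Hence

$$\mathbb E|X-Z|^2\ge\mathbb E|G(X)-G(Z)|^2=\mathbb E|G(X)|^2+\mathbb E|G(Z)|^2\ge\operatorname{Var}G.\qquad\square$$

With many groups, the price can be larger than the spread.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $k$, some finitely supported $X$ satisfies*

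$$\mathrm{price}_k(X)\ge c\ln(k+1)\,\mathrm{spread}_k(X)>0.$$

*Proof.* By Theorem 1 we may assume that $k$ is large. Let $n\in\{k,k+1\}$ be even. Take a 3-regular expander $(V,E)$ on $n$ vertices [19]. Thus, for an absolute constant $\gamma>0$ and all vectors $(g_a)_{a\in V}$ with average $\bar g$,

$$\frac\gamma n\sum_{a\in V}|g_a-\bar g|^2\le\frac1{|E|}\sum_{ab\in E}|g_a-g_b|^2.\tag{5}$$

Let $D$ be the graph distance. A ball of radius $r$ has at most $3\cdot2^r$ vertices, so the average of $D(a,b)$ over all pairs is at least $\frac12\log_2(n/6)$.

*Construction.* Let $(e_a)$ be the standard basis of $\mathbb R^V$, and put

$$S=\{je_a+(n-j)e_b: ab\in E,\ j=0,\dots,n\},\qquad M=|S|+1,$$

$$\pi_a=\frac1M\Big(\delta_{ne_a}+\sum_{p\in S}\delta_p\Big).$$

Let $B$ be uniform on $V$. Given $B=a$, let $X$ consist of $N$ independent draws from $\pi_a$, where $N$ is large. Write $\tau=nN/M$.

*The spread is $O(\tau)$.* Let $G$ be 1-Lipschitz with values in $\mathbb R^k$, and put $g_a=\mathbb E[G(X)\mid B=a]$. For an edge $ab$, we can turn $\pi_a$ into $\pi_b$ by moving mass $1/M$ across each of the $n$ steps from $ne_a$ to $ne_b$. Each step has squared length 2. Coupling all $N$ draws in this way gives $|g_a-g_b|^2\le2\tau$. By (5), the variance between groups is at most $2\tau/\gamma$.

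Now condition on $B=a$. Let $t$ be a median of a coordinate $G_i(X)$. Let $H(x)$ be the least number of the $N$ draws that must be changed to reach $\{x'\in S^N:G_i(x')\le t\}$. The Efron–Stein inequality gives $\operatorname{Var}H\le N/2$. Since $P(H=0)\ge1/2$, it follows that $\mathbb EH\le\sqrt N$.

Two points of $S$ have squared distance at most $2n^2$, so $(G_i-t)_+^2\le2n^2H$. The same argument applies below the median. The variance of $G$ within a group is therefore at most $4kn^2\sqrt N$. For large $N$ we conclude that $\mathrm{spread}_k(X)\le3\tau/\gamma$.

*The loss is $\Omega(\tau\log n)$.* Fix $a$, and let $\varphi(p)=\sum_vp_vD(a,v)$. We claim that

$$|\varphi(p)-\varphi(p')|\le|p-p'|^2\qquad\text{for }p,p'\in S.$$

If the supports of $p$ and $p'$ are disjoint, then $|p-p'|^2\ge n^2$, while $0\le\varphi\le n^2$. Otherwise the supports share a vertex $v_0$, and both lie within distance 1 of $v_0$. Since $p$ and $p'$ are integer vectors with equal sums,

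$$|\varphi(p)-\varphi(p')|=\Big|\sum_v(p_v-p'_v)\big(D(a,v)-D(a,v_0)\big)\Big|\le\sum_v|p_v-p_v'|\le|p-p'|^2.$$

The means of $\varphi$ under $\pi_b$ and $\pi_a$ differ by $nD(a,b)/M$. So every coupling $(X^a,X^b)$ of groups $a$ and $b$ has $\mathbb E|X^a-X^b|^2\ge\tau D(a,b)$.

Let $Z$ be independent of $B$, and put $\ell_a=\mathbb E[|X-Z|^2\mid B=a]$. Since $Z$ has the same law in all groups, any two groups can be coupled through $Z$. This gives $2\ell_a+2\ell_b\ge\tau D(a,b)$. Averaging over $a$ and $b$ gives $\mathbb E|X-Z|^2\ge\frac\tau8\log_2(n/6)$. $\square$

## 5 Solutions

### 5.1 Relabeling

Any $X$ can be approximated in mean square by a function $X'$ of $X$ with finitely many values, such as the leaf mean of a fine tree. A blind representation of $X'$ is also a blind representation of $X$. By (4) and the triangle inequality, it suffices to prove the upper bounds on the price for $X'$.

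Until the end of the proof of Theorem 4, we therefore assume that $\mu$ has finite support $\mathcal X$. We also assume that $X$ is not constant, since that case is trivial.

**Problem 2 (Vector relabeling).** Given a finite nonempty label set $\mathcal Z$ and costs $c(x,z)$, find a stochastic matrix $q$ that satisfies (2) and minimizes $\mathbb E\sum_zq(X,z)c(X,z)$.

This is a linear program. It is feasible, because a constant label satisfies (2). Unless stated otherwise, $c(x,z)=|x-z|^2$.

**Lemma 1.** *The value of Problem 2 is the maximum, over $\lambda:\mathcal Z\to\mathbb R^k$, of*

$$\mathrm{dual}(\lambda):=\mathbb E\min_{z\in\mathcal Z}\big[c(X,z)+\langle\lambda(z)-y,f(X)\rangle\big].$$

*This expression does not depend on the choice of $y\in\mathbb R^k$.*

*Proof.* For $y=0$ this is linear programming duality, with multiplier $\lambda(z)$ for (2). The choice of $y$ is irrelevant because $\mathbb Ef=0$. $\square$

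All our upper bounds come from choosing $y$ well for a given $\lambda$.

### 5.2 Boolean Attributes

**Theorem 3.** *For every $X$ with finite second moment, $\mathrm{price}_1(X)=\mathrm{spread}_1(X)$.*

*Proof.* Only the upper bound remains. Let $\mathcal Z$ be a finite $\varepsilon$-net of the convex hull of $\mathcal X$. For $p\in\mathbb R^d$, let $Q(p)$ be a net point nearest to the projection of $p$ on the hull. Then $|x-Q(p)|\le|x-p|+\varepsilon$ for all $x\in\mathcal X$.

Fix $\lambda:\mathcal Z\to\mathbb R$, and let $y_1<\dots<y_m$ be the values of $\lambda\circ Q$. If $m=1$, then $\mathrm{dual}(\lambda)\le\varepsilon^2$. Otherwise, for $1\le j<m$ put

$$A_j=\{p:\lambda(Q(p))\le y_j\},\qquad s_j(x)=\operatorname{dist}(x,A_j)-\operatorname{dist}(x,A_j^c).$$

Each $s_j$ is 1-Lipschitz, because a segment from $A_j$ to $A_j^c$ meets their common boundary. Also $s_1\ge\dots\ge s_{m-1}$.

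Let $j$ be the first index with $\mathbb Es_j\le0$, or $j=m$ if there is none. There is a 1-Lipschitz $G$ with $\mathbb EG=0$ such that $G\ge s_j$ if $j<m$, and $G\le s_{j-1}$ if $j>1$. For $1<j<m$, take a convex combination of $s_j$ and $s_{j-1}$. For $j=1$ take $s_1-\mathbb Es_1$, and for $j=m$ take $s_{m-1}-\mathbb Es_{m-1}$.

Every $x$ is then within distance $|G(x)|$ of both $\{\lambda\circ Q\le y_j\}$ and $\{\lambda\circ Q\ge y_j\}$. Whatever the sign of $f(x)$, some $z\in\mathcal Z$ therefore satisfies $(\lambda(z)-y_j)f(x)\le0$ and $|x-z|\le|G(x)|+2\varepsilon$. Hence

$$\mathrm{dual}(\lambda)\le\big(\sqrt{\mathrm{spread}_1(X)}+2\varepsilon\big)^2.$$

Apply Lemma 1 and let $\varepsilon\to0$. $\square$

### 5.3 Attributes with Many Values

**Theorem 4.** *There is an absolute constant $C$ such that, for every $k$ and every $X$ with finite second moment,*

$$\mathrm{price}_k(X)\le C\ln(k+1)\,\mathrm{spread}_k(X).$$

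*If $X$ has finite support $\mathcal X$, then for every $B$ the value of Problem 2 with $\mathcal Z=\mathcal X$ satisfies the same bound.*

We will find a single point $y$ that can be written, for each $x$, as an exact average of values of $\lambda$ taken mostly near $x$. Lemmas 2 and 3 give approximate averages. Lemma 4 provides the room needed to make them exact.

Put $K=k+1$ and $s=\mathrm{spread}_K(X)>0$. A stochastic matrix $P$ on $\mathcal X$ acts on vector-valued functions by $Pg(x)=\sum_zP(x,z)g(z)$. We write $(g,g')=\mathbb E\langle g,g'\rangle$, $\|g\|^2=(g,g)$ and $\xi(x)=x$.

**Lemma 2.** *For every $g:\mathcal X\to\mathbb R^n$ with $n\le K$, there is a stochastic matrix $P$, self-adjoint on $L^2(\mu)$ and with $0\preceq P\preceq I$, such that*

$$\operatorname{Var}(Pg)\le\tfrac78\operatorname{Var}g\qquad\text{and}\qquad(\xi,(I-P)\xi)\le s/2.$$

*Proof.* We may assume $\mathbb Eg=0$. Let $v=\operatorname{Var}g$. If $v=0$, take $P=I$. Otherwise put $L=\sqrt{v/(4s)}$ and

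$$\kappa(x,x')=|g(x)-g(x')|^2-L^2|x-x'|^2.$$

Choose a coupling $(X,X')$ of $\mu$ with itself that maximizes $\mathbb E\kappa(X,X')$. Since $\kappa$ is symmetric, we may take the coupling to be symmetric. For the same reason, the two potentials in the dual of this transportation problem may be taken equal. So the maximum is $2\,\mathbb E\phi$ for a function $\phi$ with

$$\phi(x)+\phi(x')\ge\kappa(x,x')\quad\text{for all }x,x'.$$

Taking $x=x'$ shows that $\phi\ge0$.

Consider the points $p_x=(Lx,\sqrt{\phi(x)}\,e_x)$ in $\mathbb R^d\times\mathbb R^{\mathcal X}$. For $x\ne x'$,

$$|p_x-p_{x'}|^2=L^2|x-x'|^2+\phi(x)+\phi(x')\ge|g(x)-g(x')|^2.$$

Kirszbraun's theorem [20] states that a 1-Lipschitz map from a subset of one Euclidean space to another has a 1-Lipschitz extension to the whole space. Let $F$ be such an extension of $p_x\mapsto g(x)$, and put $G(x)=F(Lx,0)$.

Then $G$ is $L$-Lipschitz, so $\operatorname{Var}G\le L^2s=v/4$. Also $|G(x)-g(x)|^2\le\phi(x)$ on $\mathcal X$. Hence $\sqrt v\le\sqrt v/2+\sqrt{\mathbb E\phi}$, and

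$$\mathbb E\kappa(X,X')=2\,\mathbb E\phi\ge v/2.$$

Put $t=\mathbb E|g(X)-g(X')|^2/v$. The last inequality gives $t\ge1/2$ and $\mathbb E|X-X'|^2\le4st$.

Let $P'$ be the transition matrix of the coupling, and set $P=(1-w)I+wP'$ with $w=1/(4t)\le1/2$. The matrix $P'$ is self-adjoint with spectrum in $[-1,1]$, so $0\preceq P\preceq I$. Moreover,

$$(g,(I-P)g)=\tfrac w2tv=\tfrac v8,\qquad(\xi,(I-P)\xi)=\tfrac w2\,\mathbb E|X-X'|^2\le\tfrac s2.$$

Finally, $\operatorname{Var}(Pg)=\|Pg\|^2\le(g,Pg)=7v/8$. $\square$

When these steps are composed, the squared displacement grows only linearly in their number.

**Lemma 3.** *For every $g:\mathcal X\to\mathbb R^n$ with $n\le K$, and every integer $J\ge1$, there is a stochastic matrix $P$ with $\mu P=\mu$ such that*

$$\operatorname{Var}(Pg)\le e^{-J/8}\operatorname{Var}g\qquad\text{and}\qquad\mathbb E\sum_zP(X,z)|X-z|^2\le2Js.$$

*Proof.* Let $P_j$ be the matrix that Lemma 2 gives for the function $P_{j-1}\cdots P_1g$, and put $P=P_J\cdots P_1$. Each factor preserves $\mu$, and the variance bound is immediate.

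Put $\xi_0=\xi$ and $\xi_j=P_j\xi_{j-1}$. The expected squared displacement equals $2\Delta$, where

$$\Delta=(\xi,\xi-\xi_J)=\sum_{j=1}^J(\xi,(I-P_j)\xi_{j-1}).$$

Since $I-P_j\preceq I-P_j^2$, we have

$$\sum_j(\xi_{j-1},(I-P_j)\xi_{j-1})\le\|\xi\|^2-\|\xi_J\|^2=2\Delta-\|\xi-\xi_J\|^2\le2\Delta.$$

The Cauchy–Schwarz inequality for the positive semidefinite forms $I-P_j$ now gives $\Delta^2\le(Js/2)\cdot2\Delta$. Thus $\Delta\le Js$. $\square$

The values of $\lambda$ may lie at arbitrarily different scales, so a small variance does not by itself give an exact average. We need the following normalization theorem [16, 17].

> Suppose that a finitely supported probability measure on $\mathbb R^n\setminus\{0\}$ gives mass less than $\dim U/n$ to every proper nonzero subspace $U$. Then there is an invertible linear map $\Phi$ such that $\Phi p/|\Phi p|$ has second moment matrix $I/n$ when $p$ is drawn from the measure.

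Fix $\lambda:\mathcal X\to\mathbb R^k$, and write $\Lambda(z)=(1,\lambda(z))\in\mathbb R^K$.

**Lemma 4.** *Let $\alpha:\mathcal X\to[0,1]$ satisfy $\mathbb E\alpha\ge1/2$. There are a subspace $W\subseteq\mathbb R^K$ of dimension $n\ge1$, a linear isomorphism $\Phi:W\to\mathbb R^n$, a number $a\ge1/(2K)$ and a function $h$ on $\mathcal X$ with the following properties.*

1. *$0\le h\le2K\alpha$ and $\mathbb Eh=1$, and $h(z)=0$ whenever $\Lambda(z)\notin W$.*
2. *Put $m=\mathbb E[h\,\Phi\Lambda]$. For every unit vector $\theta\in\mathbb R^n$ there is a function $h_\theta$ with*
$$0\le h_\theta\le2h,\qquad|h_\theta\,\Phi\Lambda|\le2,\qquad\mathbb E[h_\theta\,\Phi\Lambda]=m+a\theta.$$

*Products with $\Phi\Lambda(z)$ are read as zero when $\Lambda(z)\notin W$.*

*Proof.* Choose a nonzero subspace $W$ that maximizes

$$a=\mathbb E[\alpha\mathbf 1_{\Lambda\in W}]/\dim W$$

and has the least dimension among the maximizers. Comparing with $\mathbb R^K$ shows that $a\ge1/(2K)$.

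Every proper nonzero subspace of $W$ has a strictly smaller ratio. So the normalization theorem applies to the $\alpha$-weighted law of $\Lambda$, conditioned on $W$. It gives an isomorphism $\Phi:W\to\mathbb R^n$ with

$$\mathbb E[\alpha\,uu^{\mathsf T}]=aI,$$

where $u(z)=\Phi\Lambda(z)/|\Phi\Lambda(z)|$ if $\Lambda(z)\in W$, and $u(z)=0$ otherwise.

Put $h=\alpha/|\Phi\Lambda|$ where $\Lambda\in W$, and $h=0$ elsewhere. Multiplying $\Phi$ by a positive number does not change $u$, so we can arrange that $\mathbb Eh=1$. Note that $h\,\Phi\Lambda=\alpha u$.

Let $\ell\in\mathbb R^n$ be the vector for which $\langle\ell,\Phi p\rangle$ is the first coordinate of $p\in W$. Then $h=\alpha\langle\ell,u\rangle$, and

$$a|\ell|^2=\mathbb E[\alpha\langle\ell,u\rangle^2]\le|\ell|\,\mathbb Eh=|\ell|.$$

Hence $|\ell|\le2K$ and $h\le2K\alpha$. For the second property, take $h_\theta=h\,(1+\langle\theta,u\rangle)$. $\square$

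*Proof of Theorem 4.* Set

$$\delta=2^{-13}K^{-4},\qquad J=\lceil8\ln(1/\delta)\rceil,\qquad R=\sqrt{1024\,Js}.$$

Then $J=O(\ln K)$, and Lemma 3 reduces variances by the factor $\delta$.

**Step 1: a weight that is cheap to reach.** Start with $\alpha_1=1$. For $i=1,\dots,K$, let $h_i$ be the function that Lemma 4 gives for $\alpha_i$, and put $\alpha_{i+1}=\alpha_i-h_i/(2K)$. This is legitimate, because $\alpha_{i+1}\ge0$ and $\mathbb E\alpha_{i+1}=1-i/(2K)\ge1/2$. We obtain

$$\sum_ih_i\le2K\qquad\text{and}\qquad\sum_i\mathbb Eh_i^2\le2K^2.$$

Apply Lemma 3 to $(h_1,\dots,h_K)$, and call the resulting matrix $P_0$. By averaging over $i$, one of the functions $h=h_i$ satisfies

$$\mathbb E\sum_zP_0(X,z)\,h(z)\,|X-z|^2\le4Js.\tag{6}$$

Fix this $h$, together with its $W,n,\Phi,a,m$ and $h_\theta$. Define $y$ by $\mathbb E[h\Lambda]=(1,y)$, so that $m=\Phi(1,y)$.

Let $A=\{x:P_0h(x)\le2\}$. The function $P_0h$ has mean 1 and variance at most $2K^2\delta$. Therefore $\mu(A^c)\le2K^2\delta$.

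**Step 2: reaching each target approximately.** For a unit vector $\theta$, put

$$g_\theta=\mathbf 1_A\cdot P_0(h_\theta\,\Phi\Lambda).$$

Then $|g_\theta|\le2$ and $|\mathbb Eg_\theta-(m+a\theta)|\le2\mu(A^c)\le4K^2\delta$. Apply Lemma 3 to $g_\theta$, and call the resulting matrix $P_\theta$. It satisfies

$$\mathbb E|P_\theta g_\theta(X)-(m+a\theta)|^2\le4\delta+16K^4\delta^2\le5\delta.\tag{7}$$

We can write $P_\theta g_\theta(x)=\sum_z\omega_{x,\theta}(z)\,\Phi\Lambda(z)$, with the nonnegative weights

$$\omega_{x,\theta}(z)=\sum_{x'\in A}P_\theta(x,x')P_0(x',z)h_\theta(z).$$

Use $h_\theta\le2h$, the inequality $|x-z|^2\le2|x-x'|^2+2|x'-z|^2$, and $\mu P_\theta=\mu$. Together with (6), these give

$$\mathbb E\sum_z\omega_{X,\theta}(z)|X-z|^2\le4\,\mathbb E\sum_{x'\in A}P_\theta(X,x')\,P_0h(x')\,|X-x'|^2+16Js\le32Js.\tag{8}$$

**Step 3: reaching the center exactly.** For $x\in\mathcal X$, let $S_x\subseteq\mathbb R^n$ consist of all sums $\sum_z\omega(z)\Phi\Lambda(z)$ in which $\omega\ge0$ is supported on $\{\Lambda\in W\}$ and $\sum_z\omega(z)|x-z|^2\le R^2$. This set is nonempty and convex. Call $x$ *bad* if $m\notin S_x$.

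For a bad $x$, there is a unit vector $v$ such that $\langle v,p-m\rangle\le0$ for all $p\in S_x$. Draw $\theta$ uniformly from $\{\pm n^{-1/2}\}^n$. The variable $\sqrt n\langle v,\theta\rangle$ is symmetric, with second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $3/32$. On that event,

$$\operatorname{dist}(m+a\theta,S_x)\ge\frac a{2\sqrt n}\ge\frac1{4K^{3/2}}.$$

Consequently, on that event either

$$\sum_z\omega_{x,\theta}(z)|x-z|^2>R^2\qquad\text{or}\qquad|P_\theta g_\theta(x)-(m+a\theta)|\ge\frac1{4K^{3/2}}.$$

Average over $x\sim\mu$, and apply Markov's inequality to (8) and (7). We get

$$\frac3{32}\,\mu(\text{bad})\le\frac{32Js}{R^2}+80K^3\delta\le\frac1{32}+\frac1{64}.$$

Thus $\mu(\text{bad})\le1/2$.

**Step 4: from half of the points to all.** For $x\in\mathbb R^d$, let

$$\rho(x)=\min_\nu\Big(\sum_z\nu(z)|x-z|^2\Big)^{1/2},$$

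where $\nu$ ranges over the probability vectors on $\mathcal X$ with $\sum_z\nu(z)\lambda(z)=y$. One such vector is $\nu=h\mu$. The function $\rho$ is a minimum of 1-Lipschitz functions, so $\operatorname{Var}\rho\le s$.

If $x$ is not bad, take weights $\omega$ that show $m\in S_x$. Since $\Phi$ is injective on $W$, they satisfy $\sum_z\omega(z)\Lambda(z)=(1,y)$. So $\omega$ is an admissible probability vector, and $\rho(x)\le R$.

This holds with probability at least $1/2$. Hence $\mathbb E\rho\le R+\sqrt{2s}$ and $\mathbb E\rho^2\le2R^2+5s$.

In Lemma 1, bound the minimum over $z$ by the average under the optimal $\nu$ for $x$. The term containing $f(x)$ vanishes, so

$$\mathrm{dual}(\lambda)\le\mathbb E\rho^2\le(2048J+5)\,s.$$

This holds for every $\lambda$. Since $J=O(\ln(k+1))$, and $s\le2\,\mathrm{spread}_k(X)$ by (3), the theorem follows. $\square$

The next corollary states what this gives for trees and partitions. Here $X$ is again any vector with finite second moment.

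**Corollary 1.**

1. *Let $T$ be a decision tree with $N$ leaves. Let $X_T$ be the mean of $X$ in its leaf, and let $e_T=\mathbb E|X-X_T|^2$. A linear program with at most $N^2$ variables gives a randomized relabeling $Z$ of the leaves that is independent of $B$ and satisfies*
$$\mathbb E|X-Z|^2\le e_T+C\ln(k+1)\Big(\sqrt{\mathrm{spread}_k(X)}+\sqrt{e_T}\Big)^2.$$
2. *If $\mu$ has no atoms, Theorems 3 and 4 remain true for deterministic representations. These are finite measurable partitions in which all cells have the same group composition.*

*Proof.* For the first part, apply Theorem 4 and (4) to $X_T$. Since $Z$ is generated from the leaf alone, $\mathbb E|X-Z|^2=e_T+\mathbb E|X_T-Z|^2$.

For the second part we use the Dvoretzky–Wald–Wolfowitz theorem [21]. Given finitely many atomless finite measures $\sigma$ and a finite partition of unity $q(\cdot,z)$, it provides a measurable partition $(A_z)$ with $\sigma(A_z)=\int q(\cdot,z)\,d\sigma$ for all $z$ and $\sigma$. Apply it to the measures $P(B=b\mid X=x)\,\mu(dx)$ and $|x-z|^2\mu(dx)$. Both independence and the loss are preserved. $\square$

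## 6 Applications

**Continuous features.** We say that $X$ has Poincaré constant at most $C_P$ if $\operatorname{Var}g\le C_P\,\mathbb E|\nabla g|^2$ for all smooth Lipschitz functions $g:\mathbb R^d\to\mathbb R$.

**Corollary 2.** *Every $X$ with finite second moment satisfies*

$$\mathrm{price}_k(X)\le Ck\ln(k+1)\,\mathrm{price}_1(X).$$

*If $X$ has Poincaré constant at most $C_P$, then $\mathrm{price}_1(X)\le C_P$, and hence $\mathrm{price}_k(X)\le Ck\ln(k+1)\,C_P$.*

*Proof.* Combine Theorems 3 and 4 with (3). By smoothing, the Poincaré inequality gives $\mathrm{spread}_1(X)\le C_P$. $\square$

For a log-concave $X$ with identity covariance and $d\ge2$, one has $C_P=O(\log d)$ [22]. Recent preprints give $C_P=O(1)$ [23]. With the latter bound, the price is $O(k\log(k+1))$, out of a total variance of $d$. By Theorem 1, it is at least $\min(k,d)$.

**Classification accuracy.** A label that depends strongly on $B$ cannot be predicted well without discrimination. The next corollary shows that, among orthogonal tasks, only a few can suffer much.

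**Corollary 3.** *Let $Y_1,\dots,Y_r$ be Boolean labels with $P(Y_j=+\mid X)=\psi_j(\langle w_j,X\rangle)$. Assume that the $w_j$ are orthonormal and that each $\psi_j:\mathbb R\to[0,1]$ is 1-Lipschitz. For every $\varepsilon>0$ there are blind randomized classifiers whose $r$ predictions are jointly independent of $B$, and whose accuracy losses $\Delta_j$ satisfy*

$$\sum_{j=1}^r\Delta_j^2\le4\,\mathrm{price}_k(X)+\varepsilon.$$

*The losses are measured against the best unconstrained classifiers based on $X$.*

*Proof.* Take a nearly optimal non-discriminatory $Z$, and write $\eta_j(x)=\psi_j(\langle w_j,x\rangle)$. Predict $+$ when $\eta_j(Z)\ge1/2$. If this differs from the Bayes prediction, then $|2\eta_j(X)-1|\le2|\eta_j(X)-\eta_j(Z)|$. Hence $\Delta_j\le2\,\mathbb E|\langle w_j,X-Z\rangle|$. Squaring and summing gives at most $4\,\mathbb E|X-Z|^2$. $\square$

Under a Poincaré inequality, the average loss in accuracy is thus $O\big(\sqrt{C_P\,k\log(k+1)/r}\big)$.

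**Categorical features.** For independent categorical features, a different choice of $y$ in Lemma 1 avoids the logarithm and gives a small constant.

**Theorem 5.** *Let $X$ consist of $d$ independent features with finite domains. For every $B$ with at most $k+1$ values, there is a non-discriminatory blind representation, with values in the same domain, that changes at most $\sqrt{2kd\ln2}$ features in expectation. For $d\ge k$ uniform bits, some $B$ forces $\Omega(\sqrt{kd})$ changes.*

*Proof.* We use two known results.

- *Yao–Yao partitions* [24]. For a probability measure with a density on $\mathbb R^k$, there are a point $y$ and a partition into $2^k$ regions of equal probability, such that every closed half-space with $y$ on its boundary contains one of the regions.
- *Marton's inequality* [25]. Let $\mathcal T(\nu,\nu')$ be the least expected Hamming distance over all couplings of $\nu$ and $\nu'$. For a product measure $\mu$ on $d$ coordinates, $\mathcal T(\nu,\mu)\le\sqrt{d\,\mathrm{KL}(\nu\|\mu)/2}$.

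Apply Lemma 1 with $\mathcal Z=\mathcal X$ and the Hamming distance $d_H$ as the cost. Fix $\lambda$. Let $U$ be uniform on the ball of radius $\varepsilon$ in $\mathbb R^k$, independently of $X$. Take a Yao–Yao partition $(R_i)$, with center $y$, for the law of $\lambda(X)+U$.

Let $A_i$ be the set of $z\in\mathcal X$ for which $\lambda(z)$ is within $\varepsilon$ of $R_i$. Then $\mu(A_i)\ge2^{-k}$. For each $x$, choose an index $I(x)$ such that $\langle p-y,f(x)\rangle\le0$ for all $p\in R_{I(x)}$. It follows that

$$\mathrm{dual}(\lambda)\le\mathbb E\,d_H(X,A_{I(X)})+\varepsilon\,\mathbb E|f|.$$

Put $p_i=P(I(X)=i)$. Whenever $p_i>0$, the triangle inequality and Marton's inequality give

$$\mathbb E[d_H(X,A_i)\mid I(X)=i]\le\mathcal T\big(\mu(\cdot\mid I=i),\mu(\cdot\mid A_i)\big)\le\sqrt{\tfrac d2\ln\tfrac1{p_i}}+\sqrt{\tfrac d2\,k\ln2}.$$

Since $\sum_ip_i\ln(1/p_i)\le k\ln2$, Jensen's inequality bounds the average by $\sqrt{2kd\ln2}$. Let $\varepsilon\to0$.

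For the lower bound, take $k$ disjoint blocks of $\lfloor d/k\rfloor$ bits. Let $S_b$ be the sum of $x_i-\frac12$ over block $b$, and put $G_b=\operatorname{sign}(S_b)\sqrt{|S_b|/2}$. Then

$$|G_b(x)-G_b(x')|^2\le|S_b(x)-S_b(x')|.$$

So $G$ is 1-Lipschitz on $\{0,1\}^d$, and it extends to $\mathbb R^d$ by Kirszbraun's theorem. Its variance is $\frac k2\,\mathbb E|S_1|=\Omega(\sqrt{kd})$. On the cube, squared Euclidean distance equals Hamming distance, so Theorem 1 completes the proof. $\square$

In the majority example of Section 2, deleting correlated features removes all $d$ bits. Theorem 5 achieves the same independence by changing fewer than $1.18\sqrt d$ bits on average.

## 7 Conclusions

For every feature distribution with finite second moment, the worst-case squared loss of exact, blind non-discrimination is the largest variance of a $k$-dimensional 1-Lipschitz summary of the features, up to a factor $O(\log(k+1))$. For two groups the two quantities are equal, and in general the factor is optimal.

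Three questions remain. The constant in Theorem 4 is large, and we do not know whether the logarithm is needed in the Poincaré bound of Corollary 2. The partitions may have exponentially many cells in $d$, so it is natural to ask when a compact representation achieves the same loss. Finally, we have assumed that the joint distribution is known, and the number of examples needed to approach these bounds is not determined here.
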